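# A short proof of hardness of approximation for the symmetric interval eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hladík proved that, unless P = NP, the extremal eigenvalues of a symmetric $n\times n$ interval matrix cannot be computed in polynomial time with relative mid+rad error $1/(16n^4)$, even if every entry has radius one. We derive this theorem, with the larger factor $1/n^4$, directly from NP-hardness of the maximum cut problem. The key estimate is the inequality $2uv\le u^2+v^2$, applied entry by entry. The same estimate gives the factor $n^{-\delta}$ for every fixed $\delta>0$. A variant of it, combined with the known inapproximability of maximum cut in graphs of bounded degree, gives a positive constant factor.

**Keywords:** Interval matrix, Eigenvalue, Approximation error, Maximum cut, NP-hardness

**MSC:** 15A18, 65G40, 68Q17

## 1 Introduction

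This note concerns the complexity of approximating the smallest and largest eigenvalues that a symmetric matrix can have when its entries are known only up to intervals. Its purpose is to give an elementary proof of the main hardness theorem of Hladík [1, Theorem 2.3].

We begin with notation. Let $A^c,A^\Delta\in\mathbb R^{n\times n}$ be symmetric, with $A^\Delta$ entrywise nonnegative. The symmetric interval matrix with center $A^c$ and radius $A^\Delta$ is
$$
\mathbf A^S=[A^c-A^\Delta,A^c+A^\Delta]^S:=\{A=A^T:\ |A-A^c|\le A^\Delta\},
$$
where the absolute value and the inequality are entrywise. Its extremal eigenvalues are
$$
\lambda_{\min}(\mathbf A^S):=\min_{A\in\mathbf A^S}\lambda_{\min}(A),\qquad
\lambda_{\max}(\mathbf A^S):=\max_{A\in\mathbf A^S}\lambda_{\max}(A).
$$
We write $E$ for the all-ones matrix, $I$ for the identity and $\rho$ for the spectral radius. Recall that $\rho(A)$ is at most the largest row sum of $|A|$, and that $\rho(E)=n$.

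The closest earlier results are the following.

- Hertz [2] showed that the extremal eigenvalues are attained at vertex matrices indexed by sign vectors $z$. For $A^\Delta=E$, these are the matrices $A^c\pm zz^T$.
- Poljak and Rohn [3] linked interval matrices to maximum cuts, through the radius of nonsingularity. Nemirovskii [4] and Rohn [5] proved that positive semidefiniteness and positive definiteness, respectively, are hard to test.
- Hladík [1] introduced the relative mid+rad error. He proved that the factor $1/2$ is achievable in polynomial time, given exact eigenvalues of rational symmetric matrices, and that the factor $1/(16n^4)$ is NP-hard. He left open the narrowing of this gap.
- Ahmadi and Hall [6] proved strong NP-hardness of testing interval positive semidefiniteness. Their reduction from maximum cut already avoids computing a matrix inverse, but it uses a bordered matrix whose radius is not $E$.

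The hardness proof in [1] has three layers. It takes from Rohn [7] the NP-hardness of computing the norm $\|\cdot\|_{\infty,1}$ of so-called MC-matrices. It then uses the theorem that the symmetric radius of nonsingularity of a positive definite matrix $A$ equals $1/\|A^{-1}\|_{\infty,1}$. Finally, a case analysis converts an approximate eigenvalue into bounds on that radius.

We need none of these steps. We take a small negative multiple of an adjacency matrix as the center. The size of a maximum cut is then the integer nearest to an affine function of $\lambda_{\max}(\mathbf A^S)$. Apart from elementary linear algebra, the proof uses only that computing the maximum number of edges in a cut of a simple unweighted graph is NP-hard [8].

The sign-vector step is that of [2], and we reprove it in one line. The encoding of cuts by a quadratic form is standard; see [3]. The underlying principle is that a dominant rank-one term forces the entries of an optimal vector to have nearly equal size. Chan, Papailiopoulos and Rubinstein [9] used it for sparse principal component analysis, and estimate (6) below, which is needed only for the constant factor, adapts their computation.

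The table lists the mid+rad factors that are NP-hard for $A^\Delta=E$. The last two rows are supplements to the main proof.

| Result | Factor | Hardness result used |
|---|---|---|
| [1, Theorem 2.3] | $1/(16n^4)$ | norm of MC-matrices |
| Theorem 2.2 | $1/n^4$ | exact maximum cut |
| Theorem 2.4 | $n^{-\delta}$, any fixed $\delta>0$ | exact maximum cut |
| Theorem 2.5 | some constant $\varepsilon_0>0$ | approximate maximum cut, bounded degree |

**Assumption.** Input matrices are rational and algorithms are deterministic. Our reductions use only arithmetic operations and comparisons. They are therefore valid both in the Turing model and in the model with exact eigenvalues adopted in [1].

## 2 Relative mid+rad approximation error

**Definition 2.1** ([1])**.** A number $\lambda^0$ approximates an extremal eigenvalue $\lambda$ of $\mathbf A^S$ with *relative mid+rad error* $\varepsilon$ if
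$$
|\lambda^0-\lambda|\le\varepsilon\,\big(\rho(A^c)+\rho(A^\Delta)\big).
$$

**Theorem 2.2.** *Suppose that $P\ne NP$. On the class of symmetric interval matrices with rational $A^c$ and $A^\Delta=E$, neither $\lambda_{\max}(\mathbf A^S)$ nor $\lambda_{\min}(\mathbf A^S)$ can be computed in polynomial time with relative mid+rad error $1/n^4$. In particular, this holds for the error $1/(16n^4)$.*

The proof rests on one lemma. For a symmetric $C=(c_{ij})\in\mathbb R^{n\times n}$, put
$$
\Lambda(C):=\lambda_{\max}\big([C-E,C+E]^S\big),\qquad q(C):=\max_{z\in\{\pm1\}^n}z^TCz .
$$

**Lemma 2.3.** *For every symmetric $C\in\mathbb R^{n\times n}$,*
$$
0\ \le\ n\Lambda(C)-n^2-q(C)\ \le\ \tfrac12\sum_{i,j}c_{ij}^2 .
$$

*Proof.* For each $z\in\{\pm1\}^n$, the matrix $C+zz^T$ lies in $[C-E,C+E]^S$, and $z^Tz=n$. Hence $n\Lambda(C)\ge z^T(C+zz^T)z=z^TCz+n^2$, which gives the left inequality.

For the right one, take any $A\in[C-E,C+E]^S$ and any $x$ with $x^Tx=n$. Choose $z\in\{\pm1\}^n$ with $z_ix_i=|x_i|$ for all $i$. Since $|a_{ij}-c_{ij}|\le1$,
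$$
a_{ij}x_ix_j\ \le\ (c_{ij}+z_iz_j)\,x_ix_j\ \le\ \tfrac12(c_{ij}+z_iz_j)^2+\tfrac12x_i^2x_j^2 . \tag{1}
$$
Summing over $i,j$ gives $x^TAx\le\frac12\sum c_{ij}^2+z^TCz+n^2$. Here $z^TCz\le q(C)$, and the maximum of the left side over $A$ and $x$ is $n\Lambda(C)$. $\square$

*Proof of Theorem 2.2.* Consider a simple graph with $n\ge2$ vertices, $m$ edges, adjacency matrix $W$ and maximum cut size $\kappa$. A sign vector $z$ defines a cut. An edge contributes $2$ to $-z^TWz$ if it is cut, and $-2$ otherwise. Therefore
$$
q(-W)=4\kappa-2m. \tag{2}
$$
Take the center $C:=-W/n^2$. Its entries have absolute value at most $1/n^2$, so $\sum c_{ij}^2\le1/n^2$ and $\rho(C)\le1/n$. Lemma 2.3, multiplied by $n^2$, gives
$$
0\ \le\ n^3\Lambda(C)-n^4+2m-4\kappa\ \le\ \tfrac12 . \tag{3}
$$
If $\lambda^0$ approximates $\Lambda(C)$ with relative mid+rad error $1/n^4$, then
$$
n^3|\lambda^0-\Lambda(C)|\le\tfrac1n\big(\tfrac1n+n\big)\le\tfrac54 .
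$$
As $\frac12+\frac54<2$, the integer nearest to $\frac14(n^3\lambda^0-n^4+2m)$ is $\kappa$. So a polynomial time algorithm for $\lambda^0$ would compute $\kappa$ in polynomial time, and P = NP would follow by [8].

The claim for $\lambda_{\min}$ follows from $\lambda_{\min}([-C-E,-C+E]^S)=-\Lambda(C)$. $\square$

This completes the proof of the main theorem. In the rest of the section we enlarge the factor and also make the center positive definite. For the latter we use the identities
$$
\Lambda(C)=\Lambda(\beta I+C)-\beta=\beta-\lambda_{\min}\big([\beta I-C-E,\ \beta I-C+E]^S\big). \tag{4}
$$
If $b>0$, $\rho(C)\le b$ and $\beta=2b$, then both centers $\beta I\pm C$ are positive definite and have spectral radius at most $3b$. Thus an algorithm with relative mid+rad error $\varepsilon$ for either extremal eigenvalue, valid for positive definite centers and radius $E$, yields a number $\lambda^0$ with
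$$
|\lambda^0-\Lambda(C)|\le\varepsilon\,(n+3b). \tag{5}
$$

**Theorem 2.4.** *Suppose that $P\ne NP$, and fix $\delta>0$. On the class of symmetric interval matrices with $A^c$ rational positive definite and $A^\Delta=E$, neither extremal eigenvalue can be computed in polynomial time with relative mid+rad error $n^{-\delta}$.*

*Proof.* Fix an integer $p\ge4/\delta$. Consider a simple graph with $k\ge3$ vertices, and let $m,W,\kappa$ be as above. Put $n:=k^p$ and $r:=n/k$. Form $C\in\mathbb Q^{n\times n}$ by replacing each entry $w_{ij}$ with an $r\times r$ block whose entries all equal $-w_{ij}/k^2$. This takes polynomial time.

For $z\in\{\pm1\}^n$ we have $z^TCz=-(r^2/k^2)\,y^TWy$, where $y\in[-1,1]^k$ lists the block averages of $z$. Since $W$ has zero diagonal, this expression is affine in each $y_i$. Its maximum over $[-1,1]^k$ is therefore attained at a sign vector $y$, and every such $y$ arises from some $z$. By (2),
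$$
q(C)=\frac{n^2}{k^4}\,(4\kappa-2m).
$$
Since $\sum c_{ij}^2\le n^2/k^4$, Lemma 2.3 gives
$$
0\ \le\ \frac{k^4}{n}\Lambda(C)-k^4+2m-4\kappa\ \le\ \frac12 .
$$
Apply (5) with $b=n/k^2$ and $\varepsilon=n^{-\delta}\le k^{-4}$. It gives $(k^4/n)|\lambda^0-\Lambda(C)|\le1+3/k^2\le\frac43$. As $\frac12+\frac43<2$, rounding again recovers $\kappa$. $\square$

This covers, for instance, the factor $1/(16n^3)$. It also contains [1, Theorem 2.5], the hardness result for $\lambda_{\max}(\mathbf A^S)$ with a positive semidefinite center.

For a constant factor we need a stronger hardness result, which rests on the PCP theorem; see Berman and Karpinski [10].

> There are constants $d\in\mathbb N$ and $\gamma>0$ for which the following problem is NP-hard. Given a number $K$ and a graph with $n$ vertices and maximum degree at most $d$, distinguish $\kappa\le K$ from $\kappa\ge K+\gamma n$, where $\kappa$ is the maximum cut size.

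**Theorem 2.5.** *There is a constant $\varepsilon_0\in(0,1)$ with the following property. If $P\ne NP$, then on the class of symmetric interval matrices with $A^c$ rational positive definite and $A^\Delta=E$, neither extremal eigenvalue can be computed in polynomial time with relative mid+rad error $\varepsilon_0$.*

*Proof.* We first show that every symmetric $C$ satisfies
$$
0\ \le\ n\Lambda(C)-n^2-q(C)\ \le\ \rho(C)^2. \tag{6}
$$
The left inequality is part of Lemma 2.3. Take $A,x,z$ as in (1) and put $s:=\frac12\|x-z\|_2\|x+z\|_2$, so that $s^2=n^2-(z^Tx)^2$. Summing the first inequality of (1) gives
$$
\begin{aligned}
x^TAx\le x^TCx+(z^Tx)^2&=z^TCz+(x-z)^TC(x+z)+n^2-s^2\\
&\le q(C)+n^2+2\rho(C)s-s^2\\
&\le q(C)+n^2+\rho(C)^2 .
\end{aligned}
$$
This proves (6).

Fix a rational $t>0$ with $3td\le1$ and $t(d^2+2)<2\gamma$, and put $\varepsilon_0:=t^2$. For a graph with $n$ vertices and maximum degree at most $d$, take $C:=-tnW$. Then $\rho(C)\le b:=tdn$. Dividing (6) by $tn$ and using (2), we get
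$$
0\ \le\ \frac{\Lambda(C)-n}{t}+2m-4\kappa\ \le\ td^2n .
$$
By (5), an algorithm with error $\varepsilon_0$ determines $\Lambda(C)$ to within $2t^2n$. It thus determines $4\kappa$ to within $t(d^2+2)n<2\gamma n$. The resulting error in $\kappa$ is less than $\gamma n/2$, which suffices to distinguish the two cases. $\square$

## 3 Absolute approximation error

The hardness result for absolute errors [1, Theorem 3.2] follows from (3) by the scaling argument used there.

**Definition 3.1.** A number $\lambda^0$ approximates $\lambda$ with *absolute error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon$.

**Theorem 3.2.** *Suppose that $P\ne NP$, and let $\varphi(n)\ge0$ be rational and computable in time polynomial in $n$. Then neither extremal eigenvalue of a general rational symmetric interval matrix can be computed in polynomial time with absolute error $\varphi(n)$.*

*Proof.* Multiply the center and the radius in the proof of Theorem 2.2 by $n^3(1+\varphi(n))$. The extremal eigenvalues are multiplied by the same number. An absolute error $\varphi(n)$ for the scaled matrix therefore determines $n^3\Lambda(C)$ to within $1$, and (3) gives $\kappa$ by rounding. $\square$

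## 4 Relative and inverse relative approximation errors

Theorems 4.5 and 5.5 of [1] give the factor $1/(32n^4)$ for two further kinds of error, by comparing them with the mid+rad error. With Theorem 2.5, such a comparison gives constants.

**Definition 4.1.** A number $\lambda^0$ approximates $\lambda$ with *relative error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon|\lambda|$, and with *inverse relative error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon|\lambda^0|$.

**Theorem 4.2.** *Suppose that $P\ne NP$, and let $\varepsilon_0$ be as in Theorem 2.5. On the class of symmetric interval matrices with $A^c$ rational positive definite and $A^\Delta=E$, the value $\lambda_{\max}(\mathbf A^S)$ cannot be computed in polynomial time with relative error $\varepsilon_0$, nor with inverse relative error $\varepsilon_0/2$.*

*Proof.* Put $\lambda:=\lambda_{\max}(\mathbf A^S)$. Every $A\in\mathbf A^S$ has $\rho(A-A^c)\le n$, so $|\lambda|\le\rho(A^c)+\rho(A^\Delta)$. Hence relative error $\varepsilon_0$ implies relative mid+rad error $\varepsilon_0$, which Theorem 2.5 excludes. Inverse relative error $\varepsilon_0/2\le1/2$ forces $|\lambda^0|\le2|\lambda|$, and so implies relative error $\varepsilon_0$. $\square$

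## 5 Conclusion

For radius $E$ and a small center $C$, the largest eigenvalue equals $n+q(C)/n$ up to a second-order term, and the entrywise inequality (1) bounds that term. Hladík's theorem follows by substituting a scaled adjacency matrix and rounding. Assuming $P\ne NP$, Theorem 2.5 and the algorithm of [1] place the threshold for the relative mid+rad error between a positive constant and $1/2$. We have not determined its value.
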